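# The Greedy Kaczmarz Method on Very Tall Gaussian Systems: The Cost of Ignoring Row Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy Kaczmarz (GK) method of Li and Zhang selects a row by the size of its residual and consults row norms only to break ties. We determine what this costs on real $m\times n$ Gaussian systems when $n\to\infty$ and $m$ grows faster than every power of $n$. Let $\alpha=(\log m)/n$, and let the initial error be independent of the matrix. With probability tending to one, and for all $k$ at once, $k$ iterations multiply the squared error by $(1+2\alpha)^{-(1+o(1))k}$. For the maximum distance rule the factor is $e^{-(2+o(1))\alpha k}$. In this range, therefore, the two rates agree asymptotically if and only if $\log m=o(n)$. When $\alpha$ tends to a positive constant, we also find the best rate attainable by any sequence of choices among the $e^{\sigma n}$ largest residuals, for $0<\sigma<\alpha$. In the same regime we construct initial vectors, depending on the matrix, from which the GK method stays at its worst one-step factor, up to $o(1)$, forever.

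## 1. Introduction

Our subject is the consistent linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank and rows $a_1^T,\dots,a_m^T$. Each step of the Kaczmarz method [11] projects the iterate onto the solution set of one equation. Greedy choices of that equation go back to Agmon [1] and to Motzkin and Schoenberg [13]. In 2009, Strohmer and Vershynin [15] obtained a linear rate for a random choice. Nutini et al. [14] later compared the maximum residual rule with the maximum distance (MD) rule, which divides each residual by the norm of its row. For the former they bounded the one-step factor of the squared error by

$$1-\frac{\min_{\|u\|_2=1}\|Au\|_\infty^2}{\max_j\|a_j\|_2^2}.\tag{1.2}$$

Haddock and Needell [8] and Haddock and Ma [7] estimated the gain from greedy selection on Gaussian systems. Their estimates bound the error from above and use rows that are independent of the current iterate.

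In 2018, Bai and Wu introduced the greedy randomized Kaczmarz method [2] and its relaxed version RGRK [3], which is the MD rule when its parameter is $\theta=1$. In 2020, Li and Zhang [12] proposed the GK method, which avoids computing all the row norms. When the largest residual is attained by a single row $i_k$, they proved the factor

$$1-\frac{\lambda_{\min}(A^TA)}{(m-1)\|a_{i_k}\|_2^2},\qquad k\ge1.\tag{1.3}$$

They also reported that the GK and MD iteration counts are nearly equal, in particular on Gaussian matrices with fixed $n$ and increasing $m$.

Here we show how far (1.3) can be improved on very tall Gaussian matrices, and where the agreement of the iteration counts ends. Write $\alpha=(\log m)/n$, and let "rate" mean the average decrease per step of the logarithm of the squared error. The following statements hold with probability tending to one. Except in the third, the initial error is independent of $A$.

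1. If $n\to\infty$ and $\log m/\log n\to\infty$, then over any number of steps the GK rate is $(1+o(1))\log(1+2\alpha)$ and the MD rate is $(2+o(1))\alpha$ (Theorem 3.4).
2. If $\alpha$ has a finite positive limit and $0<\sigma<\alpha$, we find the optimal rate of all rules that choose among the $e^{\sigma n}$ largest residuals, even with unlimited lookahead. It equals the MD rate exactly when $\sigma\ge\alpha-(1-e^{-2\alpha})/2$ (Theorem 3.6).
3. If $\alpha$ has a finite positive limit, then some initial vector makes the GK method attain (1.2), up to $o(1)$, at every step (Theorem 3.8).
4. If $n\ge3$ is fixed and $m\to\infty$, the GK rate has order $\log\log m$ and the MD rate has order $\log m$ (Theorem 3.10).

The constants in the first statement are easy to guess by drawing a new matrix at each step. Greedy schemes with a fresh Gaussian dictionary at each step are known in lossy compression [16]. With one fixed matrix, however, the iteration is deterministic, rows are reused, and short cycles could govern the long run. We exclude this by a volume argument in the spirit of the sphere-covering bound, combined with a bound on a weighted sum over all row sequences. We know of no earlier matching upper and lower bounds on the long-run GK rate in this regime.

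Section 2 contains notation and one-step estimates. The main results are proved in Section 3, and Section 4 compares them with the experiments of [12].

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $z^{(i)}$ for the $i$th entry of $z$, and $\hat a_j=a_j/\|a_j\|$. Logarithms are natural. The solution of (1.1) is $x_\star$, the residual is $r_k=b-Ax_k$, and the error is $e_k=x_\star-x_k$. A *run* is a sequence

$$x_{k+1}=x_k+\frac{r_k^{(i_k)}}{\|a_{i_k}\|^2}\,a_{i_k},\tag{2.1}$$

stopped if it reaches $x_\star$. It satisfies

$$e_{k+1}=(I-\hat a_{i_k}\hat a_{i_k}^T)e_k,\qquad \|e_{k+1}\|^2=\|e_k\|^2-\langle\hat a_{i_k},e_k\rangle^2.\tag{2.2}$$

Its *rate* over $k$ steps is

$$R_k=\frac1k\log\frac{\|e_0\|^2}{\|e_k\|^2}.$$

The MD rule chooses $i_k$ to maximize $|r_k^{(i)}|/\|a_i\|$ over all rows. The method of [12] is as follows.

> **Algorithm 2.1** (The GK method). Given $A$, $b$ and $x_0$, for $k=0,1,\dots$:
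> 1. Find the set $\mathcal S_k$ of indices at which $|r_k^{(i)}|$ is largest.
> 2. Choose $i_k\in\mathcal S_k$ maximizing $|r_k^{(i)}|/\|a_i\|$.
> 3. Update by (2.1).

Throughout, $n\ge3$, the entries of $A$ are independent $N(0,1)$ variables, and $b=Ax_\star$. The vectors $x_0\ne x_\star$ are fixed independently of $A$ unless we say otherwise. We put $L=\log m$. All limits are taken as $m\to\infty$, with $n=n(m)$ satisfying

$$L/\log n\to\infty.\tag{2.3}$$

The abbreviation w.h.p. means with probability tending to one.

The lengths $\|a_j\|$ and the directions $\hat a_j$ are all independent, and the directions are uniform on the sphere. Almost surely no two rows are orthogonal or parallel. We let $Y$ denote a $\chi^2_n$ variable and put

$$J(x)=x-1-\log x.$$

By Cramér's theorem, as $n\to\infty$, both $\Pr(Y\ge xn)$ for fixed $x>1$ and $\Pr(Y\le xn)$ for fixed $0<x<1$ equal $e^{-nJ(x)/2+o(n)}$.

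We use the following case of the $\varepsilon$-net theorem. The factor $(2N)^{2n+2}$ bounds the shatter function of the class at $2N$ points.

**Lemma 2.1** ([4, 9]). *Take $N$ independent, identically distributed points in $\mathbb R^n$, and let $pN\ge8$. With probability at least $1-2(2N)^{2n+2}2^{-pN/2}$, every intersection of two closed half-spaces that has probability at least $p$ contains one of the points.*

The next lemma is a standard kind of estimate for the inradius of a random polytope; compare [6].

**Lemma 2.2.** *For an integer $s=s(m)\ge1$, put*

$$B=2n+8L,\qquad \Lambda=sn\sqrt L\,\log^2B,\qquad T=2\log\frac m\Lambda,\qquad \kappa=\Big(\frac{n^2L^2}{m}\Big)^{2/(n-1)},$$

*and suppose that $T\ge1$. Then w.h.p.:*

1. *$\max_j\|a_j\|^2\le B$;*
2. *for every unit vector $u$, at least $s$ rows satisfy $\langle a_j,u\rangle^2\ge T$;*
3. *for every unit vector $u$, some row satisfies $\langle\hat a_j,u\rangle^2\ge1-\kappa$.*

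*Proof.* Part 1 follows from $\Pr(Y>B)\le2^{n/2}e^{-B/4}\le m^{-2}$.

For part 2, take a $1/B$-net of the unit sphere with at most $(3B)^n$ points. By part 1, moving $u$ to the nearest net point changes each $\langle a_j,u\rangle$ by at most $B^{-1/2}\le L^{-1/2}$. Since $T\le2L$, the interval $[\sqrt T+L^{-1/2},\sqrt T+2L^{-1/2}]$ has standard normal probability at least $c_0e^{-T/2}/\sqrt L$, where $c_0>0$ is absolute. At a net point $u$, the number of rows with $\langle a_j,u\rangle$ in this interval is therefore binomial with mean $\mu\ge c_0sn\log^2B$. It is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$. Since $\mu/2\ge s$ eventually and $(3B)^ne^{-\mu/8}\to0$, part 2 follows.

For part 3, the area of a spherical cap is at least that of its base. Also, the area of the unit sphere is at most $2n$ times the volume of the unit ball of $\mathbb R^{n-1}$. Hence

$$\Pr\big(\langle\hat a_j,u\rangle\ge\sqrt{1-\kappa}\big)\ge\frac{\kappa^{(n-1)/2}}{2n}=\frac{nL^2}{2m}.$$

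Now apply Lemma 2.1 to the directions. ∎

## 3. Convergence rates of the greedy Kaczmarz method

The second step of Algorithm 2.1 acts only when there is a tie. To measure how much more it could do, we enlarge the candidate set.

> **Algorithm 3.1** (The GK($s$) method). Given $A$, $b$, $x_0$ and $1\le s\le m$, for $k=0,1,\dots$:
> 1. Let $\mathcal S_k$ consist of $s$ indices with the largest values of $|r_k^{(i)}|$.
> 2. Choose $i_k\in\mathcal S_k$ maximizing $|r_k^{(i)}|/\|a_i\|$.
> 3. Update by (2.1).

This method consults $s$ row norms per step, and GK($m$) is the MD rule. Our lower bounds on the error cover a wider class. An *$s$-run* is any run in which $|r_k^{(i_k)}|$ is always at least the $s$th largest of the numbers $|r_k^{(i)}|$. Its indices may be chosen with full knowledge of $A$ and $x_\star$. The GK method produces a $1$-run.

We first develop a tool that applies to both kinds of rule. Suppose we are given a set $\mathcal J$ of rows and numbers $c_j\in(0,1)$, $j\in\mathcal J$, all determined by the row lengths. Put

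$$\bar c=\max_{j\in\mathcal J}c_j,\qquad d=\frac{n-2}2.$$

Call a run *admissible* if $i_l\in\mathcal J$ and $\|e_{l+1}\|^2\le c_{i_l}\|e_l\|^2$ at each step.

The projection from $a_i^\perp$ to $a_j^\perp$ multiplies $(n-1)$-dimensional volume by $|\langle\hat a_i,\hat a_j\rangle|\neq0$. So if $e_0$ is parallel to no row, no error $e_l$ vanishes, and an admissible run never uses the same row twice in succession. Accordingly, a *word* of length $k$ will be a sequence $I=(i_0,\dots,i_{k-1})$ in $\mathcal J$ with $i_l\ne i_{l-1}$. A position $l\ge2$ is a *reversal* if $i_l=i_{l-2}$. Define

$$D(I)=\prod_{\substack{1\le l\le k-1\\ l\text{ not a reversal}}}|\langle\hat a_{i_{l-1}},\hat a_{i_l}\rangle|^{-1}.$$

**Lemma 3.1.** *Fix $A$, a word $I$ of length $k$, and $\delta>0$. If $e_0$ is uniform on the unit sphere, the probability that the run with indices $I$ is admissible and has $\|e_k\|^2\le\delta$ is at most*

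$$(1-\bar c)^{-k/2}\,\delta^{d}\,D(I).$$

*Proof.* Let $V$ be the volume of the unit ball of $\mathbb R^{n-1}$. The unit sphere of $\mathbb R^n$ has area at least $2V$. Hence $e_1$ has density at most $V^{-1}(1-\|e_1\|^2)^{-1/2}$ in the unit ball of $a_{i_0}^\perp$. Admissibility gives $\|e_1\|^2\le\bar c$. By the change of variables from $e_1$ to $e_k$, for every $r>0$,

$$\Pr(\text{admissible},\ \|e_k\|\le r)\le(1-\bar c)^{-1/2}\,r^{n-1}\prod_{l=1}^{k-1}|\langle\hat a_{i_{l-1}},\hat a_{i_l}\rangle|^{-1}.\tag{3.1}$$

If $l$ is a reversal, then $e_{l-1}\perp a_{i_l}$. Admissibility and (2.2) then give

$$\sqrt{1-\bar c}\,\|e_l\|\le|\langle\hat a_{i_l},e_l\rangle|\le|\langle\hat a_{i_{l-1}},\hat a_{i_l}\rangle|\,\|e_{l-1}\|.$$

The other steps do not increase the error, so

$$\|e_k\|\le r':=\prod_{l\text{ a reversal}}\frac{|\langle\hat a_{i_{l-1}},\hat a_{i_l}\rangle|}{\sqrt{1-\bar c}}.$$

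Use (3.1) with $r=\min\{\sqrt\delta,r'\}$, and note that $r^{n-1}\le\delta^dr'$. ∎

Removing the reversals from $D(I)$ matters. Otherwise a word alternating between two almost orthogonal rows could dominate the next sum.

**Lemma 3.2.** *Let $w_j\ge0$ be determined by the row lengths, let $W=\sum_{j\in\mathcal J}w_j$, and let $\gamma,\xi\in(0,1)$. Conditionally on the lengths, with probability at least $1-\xi$,*

$$\sum_{I\text{ of length }k}D(I)^\gamma\prod_{l=0}^{k-1}w_{i_l}\le\Big(\frac{32\,nW}{(1-\gamma)^2\xi}\Big)^k\qquad\text{for all }k\ge1.$$

*Proof.* Put $\Gamma=2\sqrt n/(1-\gamma)$. For a uniform unit vector $u$ and fixed unit vectors $v,v'$, we claim that

$$\mathbb E|\langle u,v\rangle|^{-\gamma}\le\Gamma,\tag{3.2}$$

$$\mathbb E|\langle u,v\rangle\langle u,v'\rangle|^{-\gamma}\le\Gamma^2(\sin\angle(v,v'))^{-\gamma},\tag{3.3}$$

$$\mathbb E\big[|\langle u,v\rangle|^{-\gamma}(\sin\angle(u,v'))^{-\gamma}\big]\le\Gamma^2.\tag{3.4}$$

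Let $g$ be a standard Gaussian vector. If $F\ge0$ is homogeneous of degree $-h<0$, Jensen's inequality gives

$$\mathbb EF(g)=\mathbb E\|g\|^{-h}\,\mathbb EF(u)\ge n^{-h/2}\,\mathbb EF(u).$$

Moreover, for every real $x$,

$$\mathbb E|g^{(1)}+x|^{-\gamma}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1|y|^{-\gamma}\,dy\le\frac2{1-\gamma}.$$

This proves (3.2), and it proves (3.3) after conditioning on $\langle g,v\rangle$. For (3.4), choose a unit vector $v''$ orthogonal to $v$ and $v'$, which is possible since $n\ge3$. Then $\sin\angle(u,v')\ge|\langle u,v''\rangle|$, and (3.3) applies.

Write $X_{ij}=|\langle\hat a_i,\hat a_j\rangle|^{-\gamma}\ge1$, and define

$$Z_p=\sum_{j_1,\dots,j_p\text{ distinct}}\ \prod_{l=1}^pw_{j_l}\ \prod_{l=1}^{p-1}X_{j_lj_{l+1}}\Big(1+\sum_{h=1}^{p-2}X_{j_pj_h}\Big).$$

Cut a word into segments by repeatedly removing its longest prefix with distinct entries. If a segment $(j_1,\dots,j_p)$ is followed by another entry, that entry is $j_h$ for some $h\le p-1$. When $h=p-1$, the connecting position is a reversal and contributes $1$ to $D(I)^\gamma$. Otherwise it contributes $X_{j_pj_h}$. A word is determined by its segments, so the sum in the lemma is at most

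$$\sum_{r\ge1}\ \sum_{p_1+\dots+p_r=k}Z_{p_1}\cdots Z_{p_r},\tag{3.5}$$

where all $p_i$ are positive.

By (3.2), the product $\prod_{l<p}X_{j_lj_{l+1}}$ has conditional mean at most $\Gamma^{p-1}$. When the extra factor $X_{j_pj_h}$ is present, integrate over $\hat a_{j_p}$ by (3.3), then over $\hat a_{j_{p-1}}$ by (3.4), and then use (3.2) for the remaining $p-3$ factors. The result is at most $\Gamma^{p+1}$. Hence

$$\mathbb E[Z_p\mid\text{lengths}]\le pW^p\Gamma^{p+1}\le(2W\Gamma^2)^p.$$

By Markov's inequality, $Z_p\le(4W\Gamma^2/\xi)^p$ fails with probability at most $\xi2^{-p}$. Sum these probabilities over $p$. Since (3.5) has $2^{k-1}$ terms, the lemma follows. ∎

**Proposition 3.3.** *Let $\gamma,\xi\in(0,1)$, $\beta\ge0$ and $R>0$ be deterministic, possibly depending on $m$. Put*

$$W_\beta=\sum_{j\in\mathcal J}c_j^\beta,\qquad K=\frac{32\,n}{(1-\gamma)^2\xi\sqrt{1-\bar c}},\qquad Q=KW_\beta\,e^{(\beta-\gamma d)R}.$$

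*Suppose that $\xi\to0$ and that $Q\to0$ in probability. Then w.h.p. all admissible runs from $x_0$ satisfy, for all $k\ge1$,*

$$R_k<R\quad\text{if }\beta\le\gamma d,\qquad\qquad R_k>R\quad\text{if }\beta\ge\gamma d.$$

*Proof.* By scaling and the rotation invariance of $A$, we may take $e_0$ uniform on the unit sphere and independent of $A$. For a word $I$ of length $k$, put $C(I)=\prod_lc_{i_l}$. An admissible run with indices $I$ has $\|e_k\|^2\le C(I)$.

If $\beta\le\gamma d$, a violation at step $k$ requires $\|e_k\|^2\le\delta:=\min\{C(I),e^{-Rk}\}$. If $\beta\ge\gamma d$, a violation is possible only for words with $C(I)\ge e^{-Rk}$, and for these we put $\delta=C(I)$. In both cases

$$\delta^{\gamma d}\le C(I)^\beta e^{(\beta-\gamma d)Rk}.$$

A probability bounded by $x$ is also bounded by $x^\gamma$. So, given $A$, Lemma 3.1 bounds the probability of a violation at step $k$ by

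$$(1-\bar c)^{-k/2}e^{(\beta-\gamma d)Rk}\sum_IC(I)^\beta D(I)^\gamma.$$

On the event of Lemma 3.2 with $w_j=c_j^\beta$, this is at most $Q^k$ for every $k$. Given the lengths, the probability of any violation is thus at most $\xi+\sum_{k\ge1}Q^k$, which tends to zero in probability. ∎

We apply the proposition in two ways.

*The MD rule.* Take all rows and $c_j=\kappa$. By Lemma 2.2, w.h.p. every MD run is admissible. By (2.3), for large $m$,

$$\log\frac1\kappa=\frac{(2+o(1))L}{n-1},\qquad 1-\kappa\ge\frac1n,\qquad W_0=m.\tag{3.6}$$

*The $s$-runs.* Take

$$\mathcal J=\{j:\|a_j\|^2>T\},\qquad c_j=1-\frac T{\|a_j\|^2}.\tag{3.7}$$

By Lemma 2.2 and (2.2), w.h.p. every $s$-run is admissible and $1-\bar c\ge T/B$. The density of $Y$ is proportional to $x^de^{-x/2}$, and $me^{-T/2}=\Lambda$. The substitution $x=y+T$ therefore gives

$$\mathbb EW_\beta=m\,\mathbb E\big[(1-T/Y)^\beta\,\mathbf 1_{Y>T}\big]=\Lambda\,\mathbb E(1+T/Y)^{d-\beta}.\tag{3.8}$$

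Whenever $n\to\infty$, we take $\gamma=1-1/n$ and $\xi=1/n$. Then $0\le d-\gamma d\le\frac12$, and w.h.p. $K\le32n^4\sqrt B$. Also $W_\beta\le n\,\mathbb EW_\beta$ w.h.p., by Markov's inequality.

We can now determine the two rates.

**Theorem 3.4.** *Assume (2.3) and $n\to\infty$. Put*

$$R_{\rm GK}=\log\Big(1+\frac{2L}n\Big),\qquad R_{\rm MD}=\frac{2L}n,$$

*and let $\log s=o(nR_{\rm GK})$. For each fixed $\varepsilon\in(0,1)$, w.h.p. the following hold for all $k\ge1$ simultaneously.*

1. *Every $s$-run from $x_0$, and in particular the GK run, satisfies $|R_k-R_{\rm GK}|\le\varepsilon R_{\rm GK}$.*
2. *Every MD run from $x_0$ satisfies $|R_k-R_{\rm MD}|\le\varepsilon R_{\rm MD}$. The lower bound on $R_k$ holds from every initial vector.*

*Proof.* We have

$$(\log2)\min\{n,2L\}\le nR_{\rm GK}\le2L,\qquad \log B\le\log(4n)+R_{\rm GK}.$$

Hence $\log n$, $\log B$ and $\log\Lambda$ are all $o(nR_{\rm GK})$, and $T=(2-o(1))L$.

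Use (3.7), and let $h=\lfloor\varepsilon n/8\rfloor$. The moments of $Y$ satisfy $\mathbb EY^{-h}\le(n-2h)^{-h}$ and $\mathbb EY^h\le(n+2h)^h$. Minkowski's inequality with exponent $h$, and its reverse form with exponent $-h$, give

$$\mathbb E(1+T/Y)^h\le\Big(1+\frac T{n-2h}\Big)^h,\qquad \mathbb E(1+T/Y)^{-h}\le\Big(1+\frac T{n+2h}\Big)^{-h}.\tag{3.9}$$

By concavity of $\log(1+x)$, for large $m$,

$$\log\Big(1+\frac T{n-2h}\Big)\le\Big(1+\frac\varepsilon2\Big)R_{\rm GK},\qquad \log\Big(1+\frac T{n+2h}\Big)\ge\Big(1-\frac\varepsilon2\Big)R_{\rm GK}.$$

First take $\beta=d-h$ and $R=(1+\varepsilon)R_{\rm GK}$. By (3.8) and (3.9), w.h.p.

$$\log Q\le\Big[h\Big(1+\frac\varepsilon2\Big)-\Big(h-\frac12\Big)(1+\varepsilon)+o(n)\Big]R_{\rm GK}\to-\infty.$$

Next take $\beta=d+h$ and $R=(1-\varepsilon)R_{\rm GK}$. Then w.h.p.

$$\log Q\le\Big[-h\Big(1-\frac\varepsilon2\Big)+\Big(h+\frac12\Big)(1-\varepsilon)+o(n)\Big]R_{\rm GK}\to-\infty.$$

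The two cases of Proposition 3.3 prove part 1.

For part 2, admissibility gives $R_k\ge\log(1/\kappa)=(1+o(1))R_{\rm MD}$ from every initial vector. With $\beta=0$ and $R=(1+\varepsilon)R_{\rm MD}$, (3.6) gives

$$\log Q\le O(\log n)+L-(1+\varepsilon-o(1))L\to-\infty.$$

Proposition 3.3 completes the proof. ∎

**Remark 3.5.** Since the theorem holds for all $k$, it covers every tolerance. Stop when $\|e_k\|^2\le\delta\|e_0\|^2$, and assume $\log(1/\delta)/R_{\rm MD}\to\infty$ so that rounding is negligible. Then w.h.p.

$$\frac{\text{iterations of GK}}{\text{iterations of MD}}=(1+o(1))\,\frac{2\alpha}{\log(1+2\alpha)},\qquad\alpha=\frac Ln.\tag{3.10}$$

This ratio tends to $1$ if and only if $\alpha\to0$, and it is unbounded as $\alpha\to\infty$. No way of breaking ties, or of choosing among a number of leading residuals polynomial in $n$, changes the GK rate to leading order.

The next theorem says how many candidates are needed to close the gap.

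**Theorem 3.6.** *Suppose that $L/n\to\alpha\in(0,\infty)$ and $(\log s)/n\to\sigma\in(0,\alpha)$. Put*

$$\sigma_*=\alpha-\frac{1-e^{-2\alpha}}2,\qquad R(\alpha,\sigma)=\log\frac{1+2\alpha+\log z}{z},$$

*where $z\in(0,1)$ solves $J(z)=2\min\{\sigma,\sigma_*\}$. For each fixed $\varepsilon\in(0,1)$, w.h.p. the following hold for all $k\ge1$.*

1. *From every initial vector, GK($s$) satisfies $R_k\ge(1-\varepsilon)R(\alpha,\sigma)$.*
2. *Every $s$-run from $x_0$ satisfies $R_k\le(1+\varepsilon)R(\alpha,\sigma)$.*

*Moreover, $R(\alpha,\sigma)\le2\alpha$, with equality if and only if $\sigma\ge\sigma_*$.*

*Proof.* Since $J(e^{-2\alpha})=2\sigma_*$, we have $z\ge e^{-2\alpha}$, with equality exactly when $\sigma\ge\sigma_*$. Put

$$t=2\alpha-J(z)>0,\qquad y=t+z=1+2\alpha+\log z\ge1.$$

Then

$$R_*:=R(\alpha,\sigma)=\log(y/z)=2\alpha-J(y),\tag{3.11}$$

which proves the last assertion.

For part 1, choose $z'\in(z,1)$ with $\log(1+t/z')\ge(1-\varepsilon)R_*$. Then choose $t'>t$ with $t'+J(z')<2\alpha$. For a unit vector $u$, the components of $a_j$ along $u$ and orthogonal to $u$ are independent. Restrict the first to $[\sqrt{t'n},\sqrt{t'n+1}]$ and the squared norm of the second to $[0,z'n-1]$. This gives

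$$\Pr\big(\langle a_j,u\rangle\ge\sqrt{t'n},\ \|a_j\|^2\le(t'+z')n\big)\ge e^{-n(t'+J(z'))/2+o(n)}.$$

The right side, multiplied by $m$, is exponentially large. Apply Lemma 2.1 after replacing by zero every row whose squared norm exceeds $(t'+z')n$. It shows that w.h.p., for every $u$, some row satisfies both conditions.

We check that this row is a candidate. At a point $u$ of the net used in Lemma 2.2, the number of rows with $|\langle a_j,u\rangle|\ge\sqrt{t'n}-1$ is binomial with mean $\mu\le e^{n(\alpha-t'/2)+o(n)}$. Since $\alpha-t'/2<\sigma$, we have $\mu=o(s)$. The number is at least $s$ with probability at most $(e\mu/s)^s\le e^{-s}$, and $(3B)^ne^{-s}\to0$. Thus w.h.p., for every unit vector $u$, fewer than $s$ rows have $|\langle a_j,u\rangle|\ge\sqrt{t'n}$.

Taking $u=e_k/\|e_k\|$, we see that the row found above belongs to $\mathcal S_k$. By (2.2),

$$\|e_{k+1}\|^2\le\frac{z'}{t'+z'}\,\|e_k\|^2,$$

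and part 1 follows.

For part 2, use (3.7) and $R=(1+\varepsilon)R_*$. Here $T=(2\alpha-2\sigma+o(1))n$, and $\log K=o(n)$ w.h.p. If $\sigma\ge\sigma_*$, take $\beta=0$. Then $W_0\le m$ gives $\log Q\le-\varepsilon\alpha n+o(n)$, as required.

If $\sigma<\sigma_*$, then $T/n\to t$ and $y>1$. Put

$$\omega=\frac{z(y-1)}{y-z}\in(0,1),\qquad\beta=\frac{\omega n}2,\qquad\bar x=\frac{Ty}t.$$

The function $\log(1-T/x)$ is concave for $x>T$ and equals $-R_*$ at $\bar x$. Its tangent at $\bar x$ gives

$$(1-T/x)^\beta\le e^{-\beta R_*+\lambda(x-\bar x)},\qquad\lambda=\frac{\beta T}{\bar x(\bar x-T)}\to\frac{y-1}{2y}.$$

Using $\mathbb Ee^{\lambda Y}=(1-2\lambda)^{-n/2}$ and (3.11), we obtain

$$\mathbb EW_\beta\le m\,e^{-\beta R_*-nJ(y)/2+o(n)}=e^{(1-\omega)nR_*/2+o(n)}.$$

Hence $\log Q\le-\varepsilon(1-\omega)nR_*/2+o(n)$ w.h.p. Since $\beta\le\gamma d$ eventually, Proposition 3.3 applies. ∎

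**Remark 3.7.** Under these assumptions, the second step of Algorithm 3.1 makes optimal use of its candidates, and lookahead gains nothing to leading order. The MD rate is reached with $m^{\sigma_*/\alpha}$ row norms per step, which is a vanishing fraction of all of them. With any smaller fixed power of $m$, no $s$-run reaches it.

The bounds (1.2) and (1.3) hold for every initial vector. We now construct an example showing how good a bound of that kind can be.

**Theorem 3.8.** *Suppose that $L/n\to\alpha\in(0,\infty)$. Let $\rho>1$ solve $J(\rho)=2\alpha$, and put $q=1-2\alpha/\rho$. For each fixed $\varepsilon\in(0,q)$, w.h.p.:*

1. *every GK step, from every initial vector, satisfies $\|e_{k+1}\|^2\le(q+\varepsilon)\|e_k\|^2$;*
2. *there is an initial vector other than $x_\star$, depending on $A$, from which the GK method meets no ties and satisfies $\|e_{k+1}\|^2\ge(q-\varepsilon)\|e_k\|^2$ for all $k\ge0$.*

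*Proof.* Let $\mathcal H$ be the set of the $n^2$ longest rows, and let $M=\max_j\|a_j\|$. By Cramér's theorem and binomial concentration, w.h.p. all rows in $\mathcal H$ have squared norm $(\rho+o(1))n$. Lemma 2.2 with $s=1$ bounds every one-step factor by $1-T/M^2=q+o(1)$. This proves part 1.

For part 2, define $\varphi_*\in(0,\pi/2)$ by $\sin^2\varphi_*=q$, so that $\rho\cos^2\varphi_*=2\alpha$. Choose $0<\varphi_1<\varphi_2<\varphi_*$ so close to $\varphi_*$ that

$$\sin^2\varphi_1\ge q-\varepsilon,\qquad\sin\varphi_2\cos\varphi_1<\cos\varphi_2.$$

Then fix $\eta>0$ and a positive integer $\ell$ with

$$\max\{\sin\varphi_2\cos\varphi_1,\ \cos\varphi_*\}+4\eta\le\cos\varphi_2,\qquad\sin^\ell\varphi_2\le\eta.\tag{3.12}$$

Write $\Pi_S$ for the orthogonal projector onto the span of the rows in $S$. The following properties hold w.h.p.

* **(a)** For distinct $i,j\in\mathcal H$, we have $\|a_j\|\ge(1-\eta)M$ and $|\langle\hat a_i,\hat a_j\rangle|\le\eta/\ell$.
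* **(b)** If $S\subset\mathcal H$, $|S|=\ell$ and $j\notin S$, then $\|\Pi_Sa_j\|\le(\cos\varphi_*+\eta)M$.
* **(c)** For all orthonormal $u,v$, more than $\ell$ rows in $\mathcal H$ are orthogonal to some vector $u\cos\psi+v\sin\psi$ with $\psi\in[\varphi_1,\varphi_2]$.

To prove them, condition on the lengths, which determine $\mathcal H$. Property (a) follows from the estimate of the lengths and from $\Pr(|\langle\hat a_i,\hat a_j\rangle|\ge x)\le2e^{-nx^2/2}$.

For (b), $\|\Pi_Sa_j\|$ has the same conditional law as the norm of the first $\ell$ entries of $a_j$. After averaging over the lengths, the expected number of pairs $(S,j)$ with $\|\Pi_Sa_j\|^2\ge xn$ is at most $n^{2\ell}m\Pr(\chi^2_\ell\ge xn)$. This tends to zero for every fixed $x>2\alpha$, and $\rho(\cos\varphi_*+\eta)^2>2\alpha$.

For (c), by continuity it suffices that a row have nonnegative inner product with the vector at $\psi=\varphi_1$ and nonpositive inner product with the vector at $\psi=\varphi_2$. These conditions define an intersection of two half-spaces of probability $(\varphi_2-\varphi_1)/(2\pi)$. Split $\mathcal H$ into $\ell+1$ nearly equal groups and apply Lemma 2.1 to the directions in each group.

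We now build a run backward in time. Choose $j_0\in\mathcal H$ and a unit vector $v_0\perp a_{j_0}$. Given a unit vector $v_t\perp a_{j_t}$, property (c) supplies an angle $\psi_t\in[\varphi_1,\varphi_2]$ and an index $j_{t+1}\in\mathcal H$, different from the last $\ell$ indices chosen, such that

$$v_{t+1}:=\hat a_{j_t}\cos\psi_t+v_t\sin\psi_t\quad\text{is orthogonal to }a_{j_{t+1}}.$$

The vector $v_{t+1}$ has unit length, and a step with row $j_t$ sends it to $v_t\sin\psi_t$.

We claim that the GK method makes this step whenever $t\ge\ell$. Expanding the recursion gives

$$v_{t+1}=\sum_{h=0}^{\ell-1}\tau_h\hat a_{j_{t-h}}+\zeta,$$

where $\tau_0=\cos\psi_t$, $0\le\tau_h\le\sin\varphi_2\cos\varphi_1$ for $h\ge1$, and $\|\zeta\|\le\eta$. Put $S=\{j_t,\dots,j_{t-\ell+1}\}$. By (a),

$$\langle a_{j_t},v_{t+1}\rangle=\|a_{j_t}\|\cos\psi_t\ge(\cos\varphi_2-\eta)M,$$

while the other rows in $S$ satisfy

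$$|\langle a_j,v_{t+1}\rangle|\le(\sin\varphi_2\cos\varphi_1+2\eta)M.$$

For $j\notin S$, property (b) gives

$$|\langle a_j,v_{t+1}\rangle|\le\|\Pi_Sa_j\|+\|a_j\|\,\|\zeta\|\le(\cos\varphi_*+2\eta)M.$$

By (3.12), row $j_t$ has the largest residual, with a margin of at least $\eta M$. This proves the claim.

Let $\mathcal F_k$ be the set of unit vectors $e_0$ such that, at each step $l<k$, the largest absolute residual exceeds all others by at least $\eta M\|e_l\|$, and $\|e_{l+1}\|\ge\|e_l\|\sin\varphi_1$. This set is a finite union of closed sets, one for each index sequence, and it contains $v_{k+\ell}$. The sets $\mathcal F_k$ are thus nested, compact and nonempty. Any point of their intersection, taken as $e_0$, proves part 2. ∎

**Remark 3.9.** Since $\rho>1+2\alpha$,

$$1>q>\frac1{1+2\alpha}>e^{-2\alpha}.$$

In this regime (1.3) is $1-O(1/n)$ w.h.p., because $\lambda_{\min}(A^TA)\le\|A\|_F^2/n=(1+o(1))m$ and $\|a_{i_k}\|^2\ge T$. It can be improved to $q+o(1)$, and (1.2) tends to $q$ as well. Theorem 3.8 shows that no bound valid for all initial vectors can go further, even by averaging over arbitrarily many steps. For an initial error independent of $A$, the factor improves to $1/(1+2\alpha)$, and by Theorem 3.4 no further.

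Finally, we keep the number of columns fixed.

**Theorem 3.10.** *Fix $n\ge3$ and $\varepsilon>0$, and let $m\to\infty$. Then w.h.p., for all $k\ge1$, the GK run from $x_0$ satisfies*

$$(1-\varepsilon)\log\log m\le R_k\le\Big(\frac{n-1}{n-2}+\varepsilon\Big)\log\log m,$$

*and every MD run from $x_0$ satisfies*

$$\Big(\frac2{n-1}-\varepsilon\Big)\log m\le R_k\le\Big(\frac2{n-2}+\varepsilon\Big)\log m.$$

*Proof.* With $s=1$, we have $\Lambda=L^{1/2+o(1)}$ and $T=2L-O(\log L)$. Also $m\Pr(Y>2L+n\log L)=O(1/L)$. Hence (3.7) gives $\bar c=O((\log L)/L)$ w.h.p., which proves the lower bound for the GK method. The lower bound for the MD rule follows from (3.6).

For the upper bounds, use Proposition 3.3 with $\beta=0$, $\xi=1/\log L$ and a constant $\gamma$ close to $1$. In both cases $K=O(\log L)$ w.h.p. Since $d<n/2$, the moment $\mathbb EY^{-d}$ is finite. So for the GK method, (3.8) gives

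$$\mathbb EW_0=O(\Lambda T^d)=L^{(n-1)/2+o(1)}.$$

For the MD rule, $W_0=m$. Let $R$ be the claimed upper bound in each case. If $\gamma$ is close enough to $1$, then $Q=KW_0e^{-\gamma(n-2)R/2}\to0$ in probability. ∎

**Remark 3.11.** The proof shows that, for fixed $n$, w.h.p. the GK method only ever uses rows from a set of at most $(\log m)^{(n-1)/2+o(1)}$ rows. This agrees with the known number of vertices of a Gaussian polytope [10]. So the method does need very few row norms, and Proposition 3.3 turns that same fact into a lower bound on its error. For fixed $n$, our bounds leave a factor $(n-1)/(n-2)$ undetermined. We do not treat $m$ polynomial in $n$, or RGRK with $\theta<1$.

## 4. Comparison with experimental results

We report no new experiments. Table 1 evaluates the limiting factors of the squared error per step, together with the exponent of Remark 3.7.

**Table 1.** Limiting factors when $(\log m)/n\to\alpha$.

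| $\alpha$ | GK, worst start | GK, independent start | MD | $\sigma_*/\alpha$ |
|---|---|---|---|---|
| 0.1 | 0.887 | 0.833 | 0.819 | 0.094 |
| 0.5 | 0.682 | 0.500 | 0.368 | 0.368 |
| 1 | 0.556 | 0.333 | 0.135 | 0.568 |
| 2 | 0.423 | 0.200 | 0.018 | 0.755 |

Tables 1–4 of [12] list iteration counts for Gaussian matrices with $m=1000,2000,\dots,5000$. They use RGRK with $\theta=1$, which is the MD rule, also called the maximal weighted residual method [5]. Table 2 adds the five reported counts for each $n$.

**Table 2.** Iteration counts from [12] and the leading term of (3.10).

| $n$ | GK total | MD total | Observed ratio | Leading term at $m=3000$ |
|---|---|---|---|---|
| 50 | 305 | 273 | 1.12 | 1.15 |
| 100 | 677 | 650 | 1.04 | 1.08 |
| 150 | 1143 | 1124 | 1.02 | 1.05 |
| 200 | 1654 | 1686 | 0.98 | 1.04 |

Our asymptotic theorems prove nothing at these sizes, and the leading term overestimates every observed ratio. It does reproduce the trend: the gap is visible at $n=50$ and fades as $(\log m)/n$ decreases.

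These comparisons concern iteration counts and not computing time. For a dense matrix, however, computing all row norms once costs about as much as one product with $A$. If each iteration forms its residual by such a product, then under the assumptions of Remark 3.5 the ratio (3.10) is also the asymptotic ratio of arithmetic work.

## References

[1] S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 382–392.

[2] Z.-Z. Bai and W.-T. Wu, *On greedy randomized Kaczmarz method for solving large sparse linear systems*, SIAM J. Sci. Comput., 40 (2018), pp. A592–A606.

[3] Z.-Z. Bai and W.-T. Wu, *On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems*, Appl. Math. Lett., 83 (2018), pp. 21–26.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, 36 (1989), pp. 929–965.

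[5] K. Du and H. Gao, *A new theoretical estimate for the convergence rate of the maximal weighted residual Kaczmarz algorithm*, Numer. Math. Theory Methods Appl., 12 (2019), pp. 627–639.

[6] E. D. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb., 64 (1989), pp. 85–96.

[7] J. Haddock and A. Ma, *Greed works: An improved analysis of sampling Kaczmarz–Motzkin*, SIAM J. Math. Data Sci., 3 (2021), pp. 342–368.

[8] J. Haddock and D. Needell, *On Motzkin's method for inconsistent linear systems*, BIT, 59 (2019), pp. 387–401.

[9] D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom., 2 (1987), pp. 127–151.

[10] D. Hug, G. O. Munsonius, and M. Reitzner, *Asymptotic mean values of Gaussian polytopes*, Beiträge Algebra Geom., 45 (2004), pp. 531–548.

[11] S. Kaczmarz, *Angenäherte Auflösung von Systemen linearer Gleichungen*, Bull. Int. Acad. Polon. Sci. Lett. A, 35 (1937), pp. 355–357.

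[12] H. Li and Y. Zhang, *A novel greedy Kaczmarz method for solving consistent linear systems*, arXiv preprint, April 2020.

[13] T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 393–404.

[14] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, *Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph*, arXiv:1612.07838, 2016.

[15] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009), pp. 262–278.

[16] R. Venkataramanan, T. Sarkar, and S. Tatikonda, *Lossy compression via sparse linear regression: Computationally efficient encoding and decoding*, IEEE Trans. Inform. Theory, 60 (2014), pp. 3265–3278.
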